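# Cut-offs and Decidability for Higher-Order Libraries with Finite Store

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symbolic games of Lin and Tzevelekos check a higher-order library against all clients, but are guaranteed to terminate only under chosen bounds. We study when safety can be established outright. We prove a cut-off theorem: if a library fails along a trace that visits $n$ stores, and in which chains of disclosed methods have length at most $g$, then it fails along a trace where the client's insistence, reentrancy depth and number of methods called are all $(n+1)^{O(g+1)}$. For recursion-free libraries with integer references and a known finite number of stores, this gives computable bounds at which symbolic execution is complete. For recursive libraries with finite data and global integer references, we classify the interfaces that have a public method: safety is decidable exactly when the interface has order at most 2. For types of depth at most $d$, where $d\ge2$, the decidable case is $d$-EXPTIME-complete.

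## 1 Introduction

A library must be correct for clients that have not been written yet. In a higher-order language, such a client can re-enter the library from a callback, keep the closures it receives, and call them much later. Lin and Tzevelekos [8] capture these behaviours with a symbolic game semantics for the language HOLi. Their main theorem says that the semantics reaches an assertion violation exactly when some client causes one. To make exploration terminate, they bound the call depth $k$ and the *insistence* $l$, which counts consecutive calls by the client. An exploration that finds no error therefore leaves safety open, and they list the removal of the bounds as future work.

The following library shows the difficulty.

```
abstract notify : unit -> unit
abstract more : unit -> int
global phase := 0
batch = λf. if more() then batch(λ_. f(); f()) else f
public run = λ_.
  if !phase = 0 then (phase := 1; notify(); phase := 2) else ()
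public prepare = λjob.
  if !phase = 1 then batch(λ_. assert(!phase = 1); job()) else λ_. ()
```

A client can obtain a closure $m_2$ during `notify`, store it, and call it once `run` has finished:

$$
\begin{aligned}
&\mathtt{call}(run,())\cdot\mathtt{call}(notify,())\cdot\mathtt{call}(prepare,m_1)\cdot\mathtt{call}(more,())\cdot\mathtt{ret}(more,0)\\
&\qquad\cdot\mathtt{ret}(prepare,m_2)\cdot\mathtt{ret}(notify,())\cdot\mathtt{ret}(run,())\cdot\mathtt{call}(m_2,())
\end{aligned}
$$

This violates the assertion. If we weaken the assertion to `!phase ≠ 0`, the library is safe, but no bounded exploration exhausts its behaviours. Although there are only three stores, the client can collect arbitrarily many inequivalent closures.

Our approach is to shrink counterexamples. Once the client has moved the store from $p$ to $p'$ during a callback, it can do so again in any later callback that starts in $p$. Hence only the first such occasion matters, together with the calls that supply the closures it needs. Those calls may have to be made inside other calls, which need closures of their own. We bound this regress by a counting argument. The bound depends on the *generation* of the trace, which is the length of the chains in which a call to one method discloses the next.

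The paper makes three contributions.

- For every HOLi library, we bound the client's part in a counterexample in terms of its generation and the number of stores visited (Theorem 9). For fixed generation the bound is polynomial, and it does not depend on the library's code.
- We strengthen the completeness theorem of [8] with explicit bounds, for libraries with finitely many stores (Theorem 12). We bound $l$ when the interface has order at most 2. We bound both $k$ and $l$ when the library is recursion-free and has only integer references. Arguments and closures may contain unbounded integers.
- For libraries with finite data and integer references, we show that safety is decidable at interfaces of order at most 2, with no bound on recursion, reentrancy or stored closures. It is undecidable at every other interface with a public method. We also determine the complexity for each type depth $d\ge2$ (Theorem 14).

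The longer proofs are in the appendices.

## 2 Higher-Order Libraries and their Traces

### 2.1 Syntax and operational semantics

HOLi [8] is a simply typed, left-to-right call-by-value language:

$$
\begin{aligned}
\theta ::={}& \mathtt{unit}\mid\mathtt{int}\mid\theta\times\theta\mid\theta\to\theta\\
M ::={}& m\mid i\mid()\mid x\mid\lambda x.M\mid MM\mid\langle M,M\rangle\mid\pi_jM\mid M\oplus M\mid{!r}\mid r:=M\mid\mathtt{assert}(M)\\
&\mid\mathtt{if}\ M\ \mathtt{then}\ M\ \mathtt{else}\ M\mid\mathtt{let}\ x=M\ \mathtt{in}\ M\mid\mathtt{letrec}\ f=\lambda x.M\ \mathtt{in}\ M
\end{aligned}
$$

Here $m$ is a method name, $i$ an integer, $\oplus$ an integer operation, and $r$ a global reference holding an integer or a method. Zero stands for false. An abstraction evaluates to a fresh method name, which is bound to it permanently. Names cannot be compared. A computation *fails* if it reaches $E[\mathtt{assert}(0)]$ for an evaluation context $E$.

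A library declares abstract methods, defines public and private methods, and initialises its references. A client defines the abstract methods and has its own references and a main body. A library is *unsafe* if it fails when linked with some client that contains no assertions, and *safe* otherwise. We place no other restriction on clients.

The *components* of a value or type are obtained by splitting all its outer pairs. Base types have order and depth 0, a product takes the maximum over its two factors, and

$$
\mathrm{ord}(\theta\to\theta')=\max(\mathrm{ord}\,\theta+1,\ \mathrm{ord}\,\theta'),\qquad
\mathrm{depth}(\theta\to\theta')=1+\max(\mathrm{depth}\,\theta,\ \mathrm{depth}\,\theta').
$$

The depth of a library is the largest depth of the types of its methods and subterms. Its *interface* lists its public and abstract methods with their types. An interface has *order at most $j$* if its public methods have order at most $j$ and its abstract methods have order at most $j-1$. This does not constrain private code.

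**Definition 1.** A library is *finitary* if its references have type $\mathtt{int}$ and, for some $D=\{0,\dots,b\}$ with $b\geq1$, its constants lie in $D$ and its operations are given by tables $D\times D\to D$. These operations read any argument outside $D$ as 1.

A library is *recursion-free* if it has no $\mathtt{letrec}$ and its method definitions have no cyclic dependencies.

The size $|L|$ of a library includes its type annotations and tables.

### 2.2 Trace Semantics

The semantics $[\![L]\!]$ is a game between the library (P) and an unknown client (O), who starts. When O has control, it can call a library method that it knows, or return from the latest pending P-call. In either case it supplies an arbitrary value of the right type. P then evaluates until it fails, calls a method of O, or returns from the latest pending O-call. Initially O knows the public methods. It learns every library method that is a component of a value passed by P.

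The counter $k$ is the number of applications of library methods in progress. The counter $l$ is the number of calls that O has made directly under the current P-call, or at top level. A trace is *O-refreshing* if the names in the values supplied by O are all fresh and distinct. The symbolic semantics $[\![L]\!]_s$ uses such traces, with symbolic integers from O and satisfiable path conditions. We use the following results.

**Theorem 2 (Lin and Tzevelekos [8]).**

1. $L$ is unsafe iff $[\![L]\!]$ has a failing O-refreshing trace iff $[\![L]\!]_s$ fails.
2. Every failing O-refreshing trace is matched by a failing symbolic trace with the same values of $k$ and $l$.
3. Under bounds on $k$ and $l$, the symbolic semantics has finitely many paths, up to the choice of fresh names.

From now on all traces are O-refreshing. Each P-move is made *on behalf of* the latest O-call that is pending when P plays it.

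**Definition 3.** A trace has *generation at most $g$* if its O-calls can be labelled with numbers from $\{0,\dots,g\}$ as follows. A call labelled 0 is to a public method. A call labelled $j+1$ is to a method passed in an earlier P-move made on behalf of a call labelled $j$.

**Lemma 4.** If the interface of $L$ has order at most 2 and its public methods have depth at most $g+1$, then every trace of $L$ has generation at most $g$.

*Proof.* By induction along the trace, methods of O have order at most 1 and library methods known to O have order at most 2. So the arguments of P-calls contain no methods, and O learns methods only from returns. A returned method has smaller depth than the method returning it, and every method has depth at least 1. ∎

It is convenient to remove dynamic names from configurations. We replace every method of O by a constant $\mathbf o$ of the same type, and every dynamically created library name by its definition, written as a possibly recursive abstraction. This terminates because a definition mentions only itself and older names. A *closure* is a closed abstraction of this form or a declared library method. An *O-value* is a value built from integers, $()$ and constants $\mathbf o$ by pairing.

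Names are never compared or redefined. Hence evaluation with names and ordinary call-by-value evaluation of the name-free term simulate each other, with steps that allocate a name leaving the name-free term unchanged. We read stores in this name-free form. A trace *visits* the stores that are current at its moves.

## 3 Sketch Semantics

We represent failing traces by trees in which repeated work may be left out. We first describe a single O-call from the library's side. The symbol $\bot$ stands for failure.

**Definition 5.** A *script* of a closure $c$ is a finite evaluation that starts from $c\,u$ in a store $q$, where $u$ is an O-value. On reaching $E[\mathbf o\,v]$ in a store $p$, it may resume from $E[u']$ in $p'$, for any O-value $u'$ and any store $p'$. This jump is a *gap* of *kind* $(p,p')$. A script ends in one of three ways:

- at a value in a store $q'$, in which case the script has kind $(q,q')$;
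- at $E[\mathtt{assert}(0)]$, in which case it has kind $(q,\bot)$;
- at $E[\mathbf o\,v]$ in a store $p$, in which case it has a last gap of kind $(p,\bot)$ and itself has kind $(q,\bot)$.

Just before each gap, the script *discloses* the closures among the components of $v$. At its end it discloses those among the components of its final value, if there is one.

**Definition 6.** A *sketch* is a finite ordered tree whose levels alternate between *activations* and gaps. The root is a dummy activation that discloses the public methods and then has one gap, of kind $(q_0,\bot)$, where $q_0$ is the initial store. Every other activation carries a script of some closure, has the kind of that script, and has the gaps of that script as children. A gap is either *filled* or *blank*, and blank gaps have no children.

Reading time as the left-to-right depth-first traversal, we require:

- **(S1)** The kinds of the children of a filled gap of kind $(p,p')$ form a path from $p$ to $p'$. The path may be empty if $p=p'$.
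- **(S2)** Each non-root activation is assigned a disclosure of its closure that occurs before the activation starts.
- **(S3)** Each blank gap starts after some filled gap of the same kind has ended.

Below, "activation" excludes the root. The *source* of an activation is the node that makes its assigned disclosure. An activation has generation 0 if its source is the root, and otherwise one more than its source. The generation of a sketch is the largest generation of its activations, and its *size* is its number of activations and filled gaps. A sketch is *over $Q$* if all stores in its kinds belong to $Q$. It is *complete* if it has no blank gaps.

**Example 7.** Take the trace from the Introduction, and identify a store with the value of `phase`. The top gap has two children, `run` of kind $(0,2)$ and $m_2$ of kind $(2,\bot)$. The first has a gap of kind $(1,1)$, filled by an activation of `prepare`. That activation is the source of the activation of $m_2$, which has generation 1.

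**Lemma 8.** A failing trace of generation at most $g$ that visits the set of stores $Q$ yields a complete sketch over $Q$ of generation at most $g$. Conversely, a complete sketch of generation at most $g$ yields a failing trace of generation at most $g$. The O-calls of this trace are the activations, nested in the same way, and activations assigned the same disclosure call the same method.

*Proof.* Given a trace, form a script for each O-call from the steps and moves made on its behalf. Fill each gap with the O-calls made directly under the corresponding P-call, and the top gap with the top-level calls. Calls still pending at the failure get kinds ending in $\bot$. Definition 3 provides the assignment in (S2).

Conversely, traverse a complete sketch and let O supply the prescribed values, with fresh names in place of $\mathbf o$. By induction along the traversal, the name-free term and store agree with the current script, and each past disclosure has given O a name for the disclosed closure. Indeed, (S1) provides the right store whenever a script starts or resumes, and (S2) provides the name to be called. A node whose kind ends in $\bot$ is either an activation ending at $\mathtt{assert}(0)$, or has a last child whose kind ends in $\bot$. So the traversal ends in failure. ∎

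### 3.1 Cut-off

Put
$$N(g,n)=8(g+1)^2(n+1)^{4g+11}.$$

**Theorem 9 (Cut-off).** Let $L$ be any library with a failing trace of generation at most $g$ that visits at most $n$ stores, and let $N=N(g,n)$. Then $L$ has a failing trace of generation at most $g$ in which:

1. O calls at most $N$ different methods;
2. at most $N$ O-calls are pending at any time;
3. $l\le N$ throughout.

*Proof.* Lemma 8 gives a sketch. We reduce its size to at most $N$ by Lemma 10, complete it by Lemma 11, and turn it back into a trace by Lemma 8. ∎

The first of the two lemmas contains the counting argument and is proved in Appendix A.

**Lemma 10 (Shrinking).** If $|Q|\le n$ and there is a sketch over $Q$ of generation at most $g$, then there is such a sketch of size at most $N(g,n)$.

**Lemma 11 (Replay).** A sketch of size at most $N$ extends to a complete sketch of the same generation in which at most $N$ disclosures are assigned, each branch has at most $N$ activations, and each gap has at most $N$ children.

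*Proof.* Treat the blank gaps from left to right. For a blank gap $G$, (S3) gives a filled gap $G'$ of the original sketch that has the same kind and ends before $G$ starts. All blank gaps inside $G'$ have already been treated. Fill $G$ with a copy of the current contents of $G'$, and assign to each copied activation the same disclosure as to the activation it copies. That disclosure precedes the copy, so (S2) holds and generations are preserved.

No new disclosure is ever assigned. The children of each gap are copies of the children of an original filled gap, so there are at most $N$ of them. Finally, map each activation to its original in the given sketch. If $b$ is a child of a gap of $a$, then the original of $b$ ends before the original of $a$ ends, whether that gap was filled or blank. So the activations on a branch have distinct originals. ∎

### 3.2 Complete Bounds for Libraries

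We can now add bounds to Theorem 2(1).

**Theorem 12 (Complete Bounds).** Suppose that the traces of $L$ visit at most $n$ stores in total.

1. If the interface has order at most 2 and the public methods have depth at most $g+1$, then $L$ is unsafe iff $[\![L]\!]_s$ fails with $l\le N(g,n)$.
2. If $L$ is recursion-free and has only integer references, then, whatever its interface, one can compute $g$ and $h$ from $L$ such that $L$ is unsafe iff $[\![L]\!]_s$ fails with $l\le N(g,n)$ and $k\le h\,N(g,n)$. In particular, safety is decidable given $n$ and a decision procedure for path conditions.

*Proof.* A symbolic failure implies unsafety by Theorem 2(1). For the converse in (1), combine Theorem 2(1), Lemma 4, Theorem 9 and Theorem 2(2). For (2), use Lemma 13 in place of Lemma 4. Each pending O-call then contributes at most $h$ to $k$. Decidability follows from Theorem 2(3). ∎

The remaining lemma is proved in Appendix B.

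**Lemma 13.** Given a recursion-free library with only integer references, one can compute $g$ and $h$ such that every trace has generation at most $g$, and at most $h$ applications are ever in progress on behalf of a single O-call.

Part (2) of the theorem covers the file lock and double deallocation libraries of [8], each of which has two stores.

## 4 Decidability and Complexity

In the presence of recursion, Theorem 9 does not bound the length of scripts or the size of closures. For finitary libraries we handle both with a finite model.

**Theorem 14 (Classification).**

1. Let $I$ be an interface with a public method. Safety of finitary libraries with interface $I$ is decidable iff $I$ has order at most 2.
2. For each $d\ge2$, safety of finitary libraries of depth at most $d$ with interfaces of order at most 2 is $d$-EXPTIME-complete.

*Proof.* Decidability and the upper bound follow from Theorem 2(1), Lemma 4 and Theorem 15. Undecidability is Theorem 16.

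For the lower bound, Tsukada and Kobayashi [16] show that reachability is $d$-EXPTIME-complete for closed, simply typed, call-by-value programs of depth $d$ with recursion, Booleans and nondeterministic choice. Run such a program inside a public method of type $\mathtt{unit}\to\mathtt{unit}$. Mark its target by $\mathtt{assert}(0)$, and resolve its choices by an abstract method of type $\mathtt{unit}\to\mathtt{int}$. The resulting library is finitary, has depth at most $d$, and has an interface of order 2. It has no references and its scripts are the runs of the program. So it is unsafe iff the target is reachable. ∎

The two ingredients are proved in Appendices C and D.

**Theorem 15 (Bounded Generation).** Given a finitary library with any interface, and $g$ in unary, it is decidable whether the library has a failing trace of generation at most $g$. For each $d\ge2$, the problem is in $d$-EXPTIME for libraries of depth at most $d$.

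**Theorem 16 (Undecidability).** Let $I$ be an interface that has a public method and does not have order at most 2. Safety is undecidable for finitary libraries with interface $I$, even if their traces visit at most 40 stores in total.

Thus a bound on generation alone makes the analysis of finitary libraries terminate, with $k$ and $l$ left free. Above order 2, no bound on generation that is computable from the library is complete.

**Remark 17.** Both restrictions on finitary libraries are needed for decidability, by standard encodings of two-counter machines. Unbounded integer references give counters directly. A reference of type $\mathtt{unit}\to\mathtt{int}$ also gives a counter. Zero is $\lambda\_.0$, increment is $\mathtt{let}\ f={!r}\ \mathtt{in}\ r:=\lambda\_.(r:=f;1)$, and $(!r)()$ tests for zero and otherwise decrements.

## 5 Related Work

The language, the games and Theorem 2 are due to Lin and Tzevelekos [8]. Koutavas, Lin and Tzevelekos [7] carry the approach over to smart contracts, where exploration is again complete up to user-specified bounds. The closest unbounded result is their pushdown normal-form bisimulation [6]. It decides equivalence for terms whose configurations, apart from the stack, have bounded size. This allows local state, but bounds the closures held by the client. Our results concern safety with global state, and allow unboundedly many closures of unbounded size.

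Algorithmic game semantics has produced decidability results by type for contextual equivalence with local state [2, 10]. Ong and Tzevelekos [13] show that reachability in some context is undecidable for finitary PCF, where contexts are pure. Soft contract verification [11] can prove safety of open higher-order stateful programs, but it over-approximates and may report spurious errors.

For closed finitary programs, reachability is decidable by higher-order model checking [12], and its call-by-value complexity is determined in [16]. Kobayashi [5] studies several extensions, including dynamically allocated references. These results do not cover our clients, which have unrestricted higher-order store. Theorem 14 shows that, for depth $d\geq2$, such clients leave the complexity class unchanged at interface order 2. Majumdar, Thinniyam and Zetzsche [9] decide safety for asynchronous programs with higher-order handlers. Their tasks come from a finite set of names and run atomically, whereas ours are arbitrary closures and can be re-entered.

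Several of our tools have precedents. Replay is in the spirit of the copycat and first-write arguments of Esparza, Ganty and Majumdar [4]. Interpreting higher-order terms in a finite model built from an automaton is an established technique, used for example by Aehlig [1]. Lemma 13 uses Tait's method [15]. The reduction in Theorem 16 compares words by subsequence, as in the Post embedding problem of Chambart and Schnoebelen [3].

## 6 Future Directions

We have not optimised $N(g,n)$, and do not know whether its exponent must grow with $g$. We have not implemented the decision procedure. A practical version would need to construct sketches on demand. Our decidability results also exclude the DAO and flat combiner libraries of [8], which have infinitely many stores. Predicate abstraction may extend the approach to the former. For the latter, one needs a restriction on higher-order references that rules out the counters of Remark 17.

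## A Shrinking Sketches

We prove Lemma 10. Let $\nu=n+1\geq2$. There are at most $K=\nu^2-\nu$ kinds over $Q$. In this appendix, a *source* is a non-root activation that is the source of some activation. Among the sketches over $Q$ of generation at most $g$, choose one of least size and, subject to that, with fewest sources.

A filled gap is *first* if no filled gap of its kind ends earlier. So (S3) says that every blank gap starts after the first gap of its kind has ended. We *mark* the sources and the first gaps, and write $\mu$ for the number of marked nodes. Deleting unmarked nodes while keeping the order of the others preserves (S2), (S3) and generations.

A node is *live* if its subtree contains a marked node. The live nodes from the top gap downwards form a tree $T$. Its leaves are marked, so it has at most $\mu$ leaves.

**Step 1: similar activations can share a source.** Let $a$ be an activation that is not a source, with filled gaps $G_1,\dots,G_j$. Let $A_0$ be the set of kinds of filled gaps that have ended when $a$ starts. Let $A_i$ be the corresponding set just after $G_i$ ends. The *profile* of $a$ consists of the kind of $a$, the kinds of $G_1,\dots,G_j$ in order, and the sequence $A_0,\dots,A_j$. A blank gap of $a$ that is preceded by exactly $i$ filled gaps of $a$ satisfies (S3) iff its kind is in $A_i$.

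For each profile that occurs, let $a$ be the non-source with that profile that starts first. Give every other non-source $a'$ with that profile the script and the assigned disclosure of $a$. In this copy of the script, fill the gap corresponding to $G_i$ with the contents of the $i$-th filled gap of $a'$, and leave the other gaps blank.

The tree of activations and filled gaps is unchanged, and so are their kinds. Hence (S1) holds, and the size and all profiles stay the same. Condition (S3) holds because $a$ and $a'$ have the same sets $A_i$. Condition (S2) holds because the disclosure assigned to $a$ precedes the start of $a'$, and no source has changed its script. The generation of $a'$ becomes that of $a$, and no other generation depends on it.

The result is a sketch of the same size with no new sources. By minimality it has the same sources. We may therefore assume that non-sources with equal profiles are assigned the same disclosure.

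**Step 2: every filled gap is live.** Suppose that a filled gap $G$ is not live. Then the first gap of its kind is neither $G$ nor inside $G$. That gap ends before $G$ ends, so it ends before $G$ starts. We can therefore make $G$ blank and obtain a smaller sketch, a contradiction.

**Step 3: there are few marked nodes.** Call an activation *narrow* if it has at most $g+1$ filled gaps, and *wide* otherwise. The set of kinds of ended filled gaps only grows with time, so it takes at most $K+1$ values in the sketch. The number of profiles of narrow non-sources is thus at most
$$\sum_{j=0}^{g+1}\bigl(K(K+1)\bigr)^{j+1}\ \le\ 2\nu^{4g+8}\ =:\ \Pi .$$

By Step 2, a wide activation has at least $g+2$ children in $T$. In any finite tree, the sum of (number of children $-\,1$) over the inner nodes is the number of leaves minus one. Hence there are at most $\mu/(g+1)$ wide activations.

Starting from any source and repeatedly moving to an activation that it supplies, we reach a non-source. So every source lies on the chain of iterated sources of some non-source. Each such chain has at most $g$ members, and by Step 1 non-sources with equal profiles have the same chain. There are at most $K$ first gaps. Therefore
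$$\mu\ \le\ K+g\Bigl(\Pi+\frac{\mu}{g+1}\Bigr).$$
Rearranging gives $\mu\le(g+1)(K+g\Pi)\le(g+1)^2\,\Pi$.

**Step 4: there are few filled gaps.** A node of $T$ is a *key* if it is marked or has at least two children in $T$. There are at most $2\mu$ keys. Every other node of $T$ has exactly one child in $T$, and so has a unique nearest key below it.

Suppose that two non-key filled gaps have the same kind and the same nearest key. One of them, $G$, lies above the other, $G'$. Replace the contents of $G$ by those of $G'$. This preserves (S1) and deletes only unmarked nodes, contradicting minimality. So the number $\gamma$ of filled gaps is at most $2\mu(K+1)$.

**Step 5: the size.** A live activation is a source or has a filled gap. So there are at most $\mu+\gamma$ live activations.

Any other activation is a non-source with no filled gap. A gap cannot have $n+1$ consecutive children of this sort. Two of them would start in the same store, and we could delete the children from the first of these up to, but excluding, the second. These activations thus form maximal blocks of length at most $n$. Each block begins a filled gap or follows a live activation, so there are at most $2\gamma+\mu$ blocks.

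Since $4K+5\le4\nu^2$, the size of the sketch is at most
$$(n+1)(2\gamma+\mu)\ \le\ \nu(4K+5)\mu\ \le\ 4\nu^3(g+1)^2\,\Pi\ =\ N(g,n).\qquad∎$$

## B Recursion-Free Libraries

We prove Lemma 13. Inline the declared methods and define *abstract evaluation* as follows. All integers are replaced by one value $\star$, which operations and dereferencing return. Assignments and assertions return $()$. A conditional may take either branch. The term $E[\mathbf o\,v]$ steps to $E[u]$, where $u$ is the unique abstract O-value of the right type. Every script maps to a prefix of an abstract evaluation, with corresponding disclosures and the same call depths.

The *tree* of a closure $c$ consists of all abstract evaluations of $c\,u$, with the tree of $c'$ attached wherever a closure $c'$ is disclosed. It is finitely branching and can be generated effectively. We show that the trees of public methods are finite.

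Base values are *good*, and a pair is good if both its parts are. A function value $f$ is good if $f\,v$ is a good term for every good value $v$. A term is good if its abstract evaluations are all finite, every closure they pass to $\mathbf o$ has a finite tree, and their results are good. We prove two statements by simultaneous induction on types:

1. O-values are good.
2. Closures among the components of a good value have finite trees.

Only the case $\theta\to\theta'$ needs an argument. For (1), if $v$ is good then $\mathbf o\,v$ is good, by (2) at $\theta$ and (1) at $\theta'$. For (2), let $c$ be a good closure. Then $c\,u$ is good by (1) at $\theta$. Its evaluations form a finite tree by König's lemma. The trees attached at callbacks are finite by goodness, and those attached at results are finite by (2) at $\theta'$.

Goodness is preserved by sequential evaluation. So, by induction on typing and by (1), every term without $\mathtt{letrec}$ is good when good values are substituted for its variables. By (2), the trees of the public methods are finite. Compute them, let $g$ be the largest nesting of attached trees, and let $h$ be the largest call depth in any of their evaluations. ∎

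## C Deciding Bounded Generation

We prove Theorem 15. Let $L$ be finitary. Replacing every integer outside $D$ by 1 commutes with evaluation, so it maps sketches to sketches of the same size and generation. We therefore restrict all integers to $D$, and let $Q$ be the finite set of stores over $D$. By Lemmas 8, 10 and 11, it suffices to decide whether there is a sketch of generation at most $g$ and size at most $N=N(g,|Q|)$.

### C.1 Plans

Given a sketch, erase its scripts and blank gaps but keep the kinds. For each activation $b$, leave a *marker* $[b]$ at the disclosure assigned to $b$, ordering simultaneous markers arbitrarily. Each activation $a$ now carries a word $w_a$ of filled gaps and markers. The root carries a sequence of markers followed by the top gap.

A *plan* is any finite tree of this form that satisfies (S1) and in which each activation has exactly one marker, placed before the activation starts. Size and generation are defined as for sketches. We enumerate the finitely many plans of size at most $N$ and generation at most $g$, and test whether each comes from a sketch.

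Fix a plan. A *position* is a pair $z=(a,i)$ with $0\le i\le|w_a|$, denoting the point after the first $i$ letters of $w_a$. It is *fatal* if $i=|w_a|$ and the kind of $a$ ends in $\bot$. For a kind $\kappa$, write $z\xrightarrow{\kappa}z'$ in either of two cases:

- the letter after $z$ is a gap of kind $\kappa$, and $z'$ is the next position;
- a gap of kind $\kappa$ has ended by the time of $z$, and $z'=z$.

We define when a closure *realises* an activation by downward induction on generation. Write $z\leadsto_v z'$ if $z'$ is reached from $z$ by passing zero or more markers $[b]$, where each $b$ is realised by a closure among the components of $v$. *Monitored evaluation* acts on a term and a *state* $(p,z)$, and may stop with the outcome $\checkmark$:

- **(M1)** Ordinary reduction steps leave $z$ unchanged.
- **(M2)** $(E[\mathbf o\,v],p,z)\to(E[u],p',z'')$ if $u$ is an O-value, $p'\in Q$ and $z\leadsto_v z'\xrightarrow{(p,p')}z''$.
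- **(M3)** $(E[\mathbf o\,v],p,z)\to\checkmark$ if $z\leadsto_v z'\xrightarrow{(p,\bot)}z''$ and $z''$ is fatal.
- **(M4)** $(E[\mathtt{assert}(0)],p,z)\to\checkmark$ if $z$ is fatal.

A closure $c$ realises an activation $a$ of kind $(q,q')$ if, for some O-value $u$, the configuration $(c\,u,q,(a,0))$ evaluates to $\checkmark$, or to some $(v,q',z)$ with $z\leadsto_v(a,|w_a|)$. The definition is well founded, because the markers in $w_a$ belong to activations of the next generation.

**Lemma 18.** A plan comes from a sketch iff each of its activations of generation 0 is realised by a public method.

*Proof.* In a sketch, the closure of each activation realises that activation, by downward induction on generation. Its script is the witness, and (S3) permits the steps at blank gaps.

Conversely, choose witnesses in increasing order of generation. A witness for $a$ is a script of the kind of $a$. Its gaps at which the position advances become the filled gaps of $a$. The others become blank and satisfy (S3). For each marker $[b]$ in $w_a$, the witness discloses a closure realising $b$, and we assign that disclosure to $b$. The disclosure is preceded by the same filled gaps of $a$ as the marker is, so (S2) holds. ∎

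### C.2 A Finite Model

Let $S$ be the finite set of states, ordered discretely. We interpret types by finite posets. Base types denote the discrete sets $\{()\}$ and $D$, products are ordered componentwise, and
$$[\![\theta\to\theta']\!]=\{\mathbf o\}\uplus F_{\theta,\theta'}.$$
Here $F_{\theta,\theta'}$ is the lattice of monotone maps from $[\![\theta]\!]\times S$ to downward-closed subsets of $([\![\theta']\!]\times S)\uplus\{\checkmark\}$, ordered by pointwise inclusion. The points $\mathbf o$ and $\checkmark$ are comparable only to themselves. O-values denote themselves.

We define realisation in the model by induction on types. An element $f\in F_{\theta,\theta'}$ realises $a$, of kind $(q,q')$, if for some O-value $u$ the set $f(u,q,(a,0))$ contains $\checkmark$, or contains some $(e,q',z)$ with $z\leadsto_e(a,|w_a|)$. Here $\leadsto_e$ is defined like $\leadsto_v$, using the components of $e$ that lie in the lattices $F$. Both notions are upward closed, in $f$ and in $e$ respectively.

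In an environment $\eta$ and a state $s$, a term denotes a downward-closed set of outcomes $[\![M]\!]_\eta(s)$, as follows.

- A value yields the outcomes below the pair of its denotation and $s$. An abstraction $\lambda x.M$ denotes $(e,s)\mapsto[\![M]\!]_{\eta[x\mapsto e]}(s)$. Recursive closures and declared methods denote least fixed points in the lattices $F$.
- If $X=[\![M]\!]_\eta(s)$, then $\mathtt{let}\ x=M\ \mathtt{in}\ M'$ yields
$$(X\cap\{\checkmark\})\ \cup\bigcup_{(e,s')\in X}[\![M']\!]_{\eta[x\mapsto e]}(s').$$
The other constructs evaluate their operands in sequence in the same way.
- Applying $f\in F$ to $e$ yields $f(e,s)$. Applying $\mathbf o$ to $e$ yields the outcomes allowed by (M2) and (M3), with $\leadsto_e$ in place of $\leadsto_v$.
- The term $\mathtt{assert}(0)$ yields $\{\checkmark\}$ at a fatal position and $\emptyset$ elsewhere. The remaining constructs act on values and stores as they do operationally.

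All these clauses are monotone in $\eta$.

**Lemma 19 (Adequacy).** A public method $m$ realises $a$ iff $[\![m]\!]$ realises $a$.

*Proof.* For the forward direction, we treat all closures by downward induction on the generation of $a$. At positions of $a$, the induction hypothesis shows that $z\leadsto_v z'$ implies $z\leadsto_{[\![v]\!]}z'$. It follows that every step $(M,s)\to(M',s')$ satisfies $[\![M']\!](s')\subseteq[\![M]\!](s)$. For (M1) this uses substitution and the fixed-point equations, and for (M2) it uses the clause for $\mathbf o$. Similarly, $(M,s)\to\checkmark$ implies $\checkmark\in[\![M]\!](s)$. So the outcome of a witnessing evaluation is present in the model, and witnesses realisation there.

For the converse, we define a logical relation $e\lhd v$ between elements and closed values. It is equality at base types and componentwise at products. At function types, $\mathbf o\lhd\mathbf o$. For $f\in F$ and a closure $c$, we set $f\lhd c$ if $f(e,s)\lhd(c\,v,s)$ for all $e\lhd v$ and all $s$. No other pairs are related. Here $X\lhd(M,s)$ means:

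- if $\checkmark\in X$, then $(M,s)\to^*\checkmark$;
- if $(e',s')\in X$, then $(M,s)\to^*(v',s')$ for some $v'$ with $e'\lhd v'$.

The relation is downward closed on the left, and $u\lhd u$ for every O-value $u$.

We claim that if $f\lhd c$ and $f$ realises $a$, then $c$ realises $a$. This follows by induction on the type. The witnessing outcome of $f$ is matched by an evaluation of $c\,u$. If that outcome contains a value, the induction hypothesis applies to its components.

Consequently, $e\lhd v$ and $z\leadsto_e z'$ imply $z\leadsto_v z'$. So the outcomes of applying $\mathbf o$ to $e$ in state $s$ are related to $(\mathbf o\,v,s)$.

Induction on $M$ now gives $[\![M]\!]_\eta(s)\lhd(M\sigma,s)$ whenever $\eta$ is pointwise related to a substitution $\sigma$ of closed values. Application of $\mathbf o$ has just been treated. Abstraction and application of closures follow from the definition of $\lhd$. For sequencing, we concatenate evaluations inside an evaluation context. For recursion, including the declared methods, the least element of $F$ is related to every closure, and the induction hypothesis carries the relation from each iterate to the next. The fixed point is one of these iterates, since $F$ is finite. The other constructs have matching operational and denotational clauses. Thus $[\![m]\!]\lhd m$, and the claim applies. ∎

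The model is finite and effective, so Lemmas 18 and 19 give the decision procedure.

### C.3 Complexity

Let $\exp_j$ denote a tower of $j$ exponentials applied to some polynomial in $|L|+g$, and fix $d\ge2$. The numbers $|Q|$, $N$ and $|S|$ are at most $\exp_1$, so there are at most $\exp_2$ plans. By induction on $j$, a type of depth $j$ occurring in $L$ has at most $\exp_{j+1}$ elements.

If $L$ has depth at most $d$, all argument and result types have depth at most $d-1$. So some $B\le\exp_d$ bounds the sizes of their posets, as well as $|S|$ and $|L|$. Every function value is then a table of size $B^{O(1)}$, and every fixed-point iteration stabilises within $B^{O(1)}$ rounds. Realisation in the model is computed by a recursion of depth at most $d$, and also takes time $B^{O(1)}$.

We evaluate a term in a given environment and state by recursion on its syntax, returning a list of outcomes whose downward closure is the denotation. By monotonicity, sequencing needs to consider only the listed outcomes. Abstractions are tabulated over their argument types, so no type of depth $d$ is ever enumerated. If the immediate subterms of a construct cost $t_1,\dots,t_j$, then the construct costs at most $B^{O(1)}t_1\cdots t_j$. One plan therefore takes time $B^{O(|L|)}\le\exp_d$. Since $d\ge2$, so do all plans together. ∎

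## D Undecidability above Order 2

We prove Theorem 16 by reduction from Post's correspondence problem [14]. An instance consists of pairs $(u_i,v_i)$ of words over $\{1,2\}$, for $1\le i\le t$. It is undecidable whether some nonempty sequence of indices gives equal concatenations of the $u_i$ and of the $v_i$.

### D.1 Obtaining a Higher-Order Callback

Define the *P-types* and *O-types* of $I$ inductively. Types of public methods are P-types, and types of abstract methods are O-types. If $\theta\to\theta'$ belongs to one player, then the function components of $\theta'$ belong to the same player, and those of $\theta$ belong to the other.

From a function type of order at least $j+1$, by passing to components of result types, we reach a type $\theta\to\theta'$ with $\mathrm{ord}\,\theta\ge j$. So a P-type of order at least 3 gives an O-type of order at least 2, and by assumption $I$ has one or the other. Hence $I$ has an O-type $\tau$ whose argument type has a function component.

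Let $\mathsf{def}$ be a default term, built from $()$, $0$, pairs and constant functions. Let $\mathsf{put}(V)$ be a tuple with $V$ in a selected component and defaults elsewhere, and let $\mathsf{get}$ project onto a selected component. By induction on the definition of P-types and O-types, we build libraries with interface $I$ that perform either of two tasks when O cooperates. At a P-type, the task is to disclose a given closed abstraction $V$. At an O-type, it is to run a given term $M:\mathtt{unit}$ with its only free variable $y$ bound to a method of O.

| Origin of the type | Construction |
|---|---|
| public method | define the method as $V$ |
| abstract method $m$ | define some public method as $\lambda x.(M\{m/y\};\mathsf{def})$ |
| result of a P-type | at that P-type, disclose $\lambda x.\mathsf{put}(V)$ |
| argument of a P-type | at that P-type, disclose $\lambda x.(\mathtt{let}\ y=\mathsf{get}(x)\ \mathtt{in}\ M;\mathsf{def})$ |
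| result of an O-type | with $y'$ of that O-type, run $\mathtt{let}\ y=\mathsf{get}(y'\,\mathsf{def})\ \mathtt{in}\ M$ |
| argument of an O-type | with $y'$ of that O-type, run $y'\,\mathsf{put}(V);()$ |

All other public methods are defaults. The added code has no assertions and touches no references. We use this construction to run the term $\mathit{Main}$ below with $y:\tau$. In every trace, $\mathit{Main}$ is run only with $y$ bound to a method of O.

### D.2 The Reduction

We take $D=\{0,\dots,4\}$ and four references, all initially 0. The references $busy$, $bit$ and $ok$ take values in $\{0,1\}$, and $tok$ takes values in $D$, which gives 40 stores. For a word $w$ over $\{1,2\}$, let $\bar w$ be the word over $\{3,4\}$ obtained by adding 2 to each letter. We use the following macros.

$$
\begin{aligned}
\mathit{post}(c)&=y\ \mathsf{put}(\lambda x.(c();\mathsf{def}));()\\
\mathit{coin}&=bit:=0;\ \mathit{post}(\lambda\_.\,bit:=1);\ {!bit}\\
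\mathit{emit}(\varepsilon)&=()\\
\mathit{emit}(aw)&=tok:=a;\ \mathit{post}(\lambda\_.());\ \mathit{emit}(w)\\
\mathit{chain}(\varepsilon,c)&=c\\
\mathit{chain}(aw,c)&=\lambda\_.\ \mathtt{if}\ {!tok}=a\ \mathtt{then}\ (tok:=0;\ \mathit{post}(\mathit{chain}(w,c)))\ \mathtt{else}\ ()
\end{aligned}
$$

O controls the result of $\mathit{coin}$ by calling the posted closure or ignoring it. We write $\mathit{choose}(M_1,\dots,M_t)$ for a choice made by nested coins, and define

$$
\begin{aligned}
M_i={}&\mathtt{let}\ c_1'=\mathit{chain}(u_i,c_1)\ \mathtt{in}\ \mathtt{let}\ c_2'=\mathit{chain}(\bar v_i,c_2)\ \mathtt{in}\\
&\bigl(\mathtt{if}\ \mathit{coin}\ \mathtt{then}\ loop\langle c_1',c_2'\rangle\ \mathtt{else}\ (\mathit{post}(c_1');\mathit{post}(c_2'))\bigr);\ \mathit{emit}(v_i\bar u_i)\\[1mm]
\mathit{Main}={}&\mathtt{if}\ {!busy}\ \mathtt{then}\ ()\ \mathtt{else}\ \bigl(busy:=1;\\
&\quad\mathtt{letrec}\ loop=\lambda\langle c_1,c_2\rangle.\ \mathit{choose}(M_1,\dots,M_t)\\
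&\quad\mathtt{in}\ loop\langle\lambda\_.\,ok:=1,\ \lambda\_.\,\mathtt{assert}({!ok}=0)\rangle\bigr).
\end{aligned}
$$

Because of $busy$, the loop is started at most once. Suppose that it chooses indices $i_1,\dots,i_j$ and then stops recursing. Necessarily $j\ge1$. Put $U=u_{i_j}\cdots u_{i_1}$ and $V=v_{i_j}\cdots v_{i_1}$.

The loop then posts the heads of two chains of closures. The links of the first test for the successive letters of $U$, and its final closure sets $ok$. The links of the second test for the letters of $\bar V$, and its final closure contains the library's only assertion. As the recursion unwinds, it emits the word
$$W=v_{i_j}\bar u_{i_j}\cdots v_{i_1}\bar u_{i_1}.$$
The restriction of $W$ to $\{1,2\}$ is $V$, and its restriction to $\{3,4\}$ is $\bar U$.

**If the instance has a solution, the library fails.** O chooses indices with $U=V$. In the callback for each emitted letter, it calls the current link of the chain for that alphabet. The test succeeds, so O receives the next link. After the last letter, O holds both final closures. It calls the first and then the second, and the assertion fails.

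**If the library fails, the instance has a solution.** Failure requires both final closures to have been called. A closure in a chain can be called only after it has been posted. The heads are posted only when the loop stops recursing, so $U$, $V$ and $W$ are defined. Every later closure in a chain is posted only by its predecessor, immediately after a successful test.

Consider the first posting of each closure in the first chain. These postings occur in order, so there are successful tests for the letters of $U$ in order. Each successful test resets $tok$ to 0, and only $\mathit{emit}$ makes it nonzero. Hence these tests read distinct emissions, and $U$ is a subsequence of $W$, and therefore of $V$. In the same way, the second chain shows that $\bar V$ is a subsequence of $\bar U$. So $U=V$.

By Theorem 2(1), the library is unsafe iff the instance has a solution. ∎
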